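# A Stronger Formulation and Linear-Time Cuts for the Rank Pricing Problem with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rank Pricing Problem with Ties (RPPT), each customer buys the best-ranked product within budget and breaks ties by price. Domínguez, Labbé and Marín gave a three-indexed model for RPPT. They recovered its linear relaxation bound in smaller spaces through infinite families of cuts, separated by min-cost flow computations. We improve both the bound and the separation.

We introduce a formulation of polynomial size, the Record Model, whose bound is never weaker than the three-indexed one. For lists of at most $\ell$ products, it can be smaller by a factor arbitrarily close to $\ell$, and by no more than $\ell$. Its relaxation is the convex hull of the solutions when the lists are root paths in a forest of disjoint indifference classes. This covers any number of customers, with arbitrary budgets, who share a list.

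For arbitrary instances, we also solve the two earlier separation problems in closed form. We show that the Benders cuts of a customer describe that customer's convex hull, and we find a most violated cut in linear time after a single initial sorting. When every price level is a candidate for every product, we determine exactly which of these cuts define facets.

**Keywords:** Pricing Problems, Integer Programming, Convex Hull, Facets, Benders Decomposition

## 1 Introduction

A firm that lowers the price of one product gains buyers, but it may also draw customers away from its more expensive products. The Rank Pricing Problem with Ties (RPPT) models this trade-off. Each customer has a budget and a ranked list of acceptable products, possibly with ties. The customer goes to the first indifference class that contains an affordable product and buys a cheapest product of that class. The firm sets the prices to maximize its revenue.

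Domínguez, Labbé and Marín [4] introduced RPPT and formulated it as a Three-Indexed Model (3IM). Their central result, Proposition 5.3 of [4], projects this model onto a smaller space by means of an infinite family of inequalities. A Benders reformulation gives a second family. Both families are separated through min-cost flow problems, and both aim at the bound of (3IM). In this paper we go beyond that bound, and we also remove the flow computations.

Our first contribution is the *Record Model* (REC). Its key variables indicate where a new lowest price appears along a list. These variables do not depend on a budget, so they link customers whom (3IM) treats separately. If the lists have at most $\ell$ products, the linear relaxation bounds satisfy
$$\mathrm{OPT}\le \mathrm{LP(REC)}\le \mathrm{LP(3IM)}\le \ell\cdot \mathrm{LP(REC)}$$
(Theorem 4.2). When the lists are root paths in a forest of disjoint classes, the relaxation of (REC) is the convex hull of the solutions, for any number of customers and budgets (Theorem 4.5). On these same instances, (3IM) can overestimate the optimum by a factor arbitrarily close to $\ell$, even without ties (Proposition 4.7).

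Our second contribution concerns the cuts of [4] on arbitrary instances. We give closed forms for both families (Proposition 5.1 and Theorem 5.2). The Benders cuts turn out to give the convex hull for a single customer, so any stronger relaxation has to link several customers. We characterize the facet-defining cuts when all price levels are candidates for all products (Theorem 5.3). For arbitrary candidate sets, we separate the Benders cuts in linear time once the variables have been sorted by price (Theorem 5.4).

Section 2 reviews related work and Section 3 fixes the notation. Section 4 studies the Record Model, and Section 5 studies the cuts. Section 6 concludes. The longer proofs are collected in Appendix A.

## 2 Literature review

Pricing with ranked lists and budgets goes back to Rusmevichientong et al. [12]. Calvete et al. [2] gave integer formulations and valid inequalities for strict lists. Our revenue constraints (3f) have the shape of some of their inequalities, with record variables in place of price variables. The closest work to ours is [4], whose notation we largely keep.

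In product line design, or ranking-based assortment optimization, the prices are fixed and the lists are strict. Bertsimas and Mišić [1] gave a formulation that is integral for one customer, together with a quadratic-time algorithm for Benders cuts at fractional points. Khalid and Sturt [8] reduced this time to $O(L\log L)$ for a list of $L$ items and characterized the Pareto-optimal cuts. Theirs is the fastest separation algorithm we know of. Theorem 5.4 contains their separation problem as a special case, allows ties, and takes $O(L)$ time per cut after sorting once.

Inequalities that link pairs of customers were given by Cánovas et al. [3] for plant location with preferences and by Ma [10] for assortments. Some of our constraints (3d)–(3e) are of this kind, applied to consecutive budgets. The idea of sharing a variable among lists that begin with the same set of items comes from the exclusion set formulation of [8]. What we add is a small system that gives the convex hull for all budgets at once.

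Tree-shaped preferences were studied algorithmically by Honhon et al. [7] and Paul et al. [11]. Our forest instances can likewise be solved by dynamic programming. Our contribution for them is the polyhedral description, which remains a valid formulation on every other instance. The proofs use Edmonds' greedy algorithm [5], the set-union algorithm of Gabow and Tarjan [6], and the standard gluing of distributions along a tree. Geometrically spaced budgets are a common device in lower bounds for pricing; see Lee [9].

## 3 Notation and the Three-Indexed Model

Let $I$ be the set of products and $K$ the set of customers. The price levels are $0<b^1<\dots<b^d$. We write $M=\{1,\dots,d\}$, $b^0=0$ and $\Delta^m=b^m-b^{m-1}$. Customer $k$ has budget $b^{\sigma(k)}$ and accepts a set $I^k$ of products, partitioned into classes $S^k_1,\dots,S^k_{n^k}$ from best to worst. We put $\ell=\max_k|I^k|$.

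Each product $i$ has a set $M_i\subseteq M$ of candidate levels. A *price vector* $p$ assigns to it a level $p_i\in M_i\cup\{\infty\}$, where $\infty$ means that $i$ is not offered. The largest revenue of a price vector is OPT. In [4], $M_i=\{\sigma(k):i\in I^k\}$, a restriction that loses no revenue. We allow arbitrary sets $M_i$, so fixed prices are the case $|M_i|=1$. Without loss of generality, every product is in some list, and every $i\in I^k$ has a candidate level at most $\sigma(k)$.

Variable $v_i^m$ indicates that $p_i=m$, and it is identically zero for $m\notin M_i$. Let
$$V=\Big\{v\ge0:\ \sum_m v_i^m\le1\ \ \forall i\in I\Big\}.$$
For a product $i$ and a set $S$ of products, we write
$$F_i^m=\sum_{r\le m}v_i^r,\qquad v_S^m=\sum_{i\in S}v_i^m,\qquad \Phi_S^m=\max_{i\in S}F_i^m,\qquad p_S=\min_{i\in S}p_i,$$
with $p_\emptyset=\infty$. We often use the identity
$$\sum_{m=1}^{\sigma}b^my^m=\sum_{m=1}^{\sigma}\Delta^m\sum_{r=m}^{\sigma}y^r. \tag{1}$$

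In (3IM), each customer $k$ has variables $y_n^m$, for $1\le n\le n^k$ and $1\le m\le\sigma(k)$, that indicate a purchase from $S_n^k$ at price $b^m$. For $v\in V$, let $P^k(v)$ be the maximum of $\sum_{n,m}b^my_n^m$ subject to
$$0\le y_n^m\le v^m_{S_n^k}\qquad\forall n,\ 1\le m\le\sigma(k), \tag{2a}$$
$$\sum_{r>m}y_n^r+\sum_{n'>n}\sum_r y_{n'}^r\le1-F_i^m\qquad\forall n,\ i\in S_n^k,\ 0\le m\le\sigma(k). \tag{2b}$$
The case $n=1$, $m=0$ says that at most one product is bought. Apart from this case, [4] writes (2b) only for $m\in M_i$; the remaining cases are implied.

Model (3IM) maximizes $\sum_kP^k(v)$ over binary $v\in V$, and LP(3IM) is the maximum over all of $V$. For binary $v$, the value $P^k(v)$ is the payment of customer $k$ [4, Proposition 4.2].

## 4 The Record Model

A *prefix* is a set of the form $S^k_1\cup\dots\cup S^k_n$, with $n\ge0$. A *step* of the list of $k$ is a pair
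$$a=(E,S)=(S^k_1\cup\dots\cup S^k_{n-1},\ S^k_n).$$
Let $\mathcal A$ be the set of distinct steps. Let $w_a^m$ be the number of customers with budget $b^m$ whose list contains step $a$.

Besides $v$, we use three sets of continuous variables.

- For a prefix $E$, variable $X_E^m$ indicates that $p_E\le m$. We fix $X_\emptyset^m=X_E^0=0$.
- For a step $a=(E,S)$, variable $u_a^m$ indicates that $p_S=m<p_E$. We then say that $S$ sets a *record* at level $m$.
- If $w_a^m>0$, variable $z_a^m$ is the revenue collected in $S$ from each of those $w_a^m$ customers.

We abbreviate $x_a^m=X^m_{E\cup S}-X^m_E$. This quantity indicates that $p_S\le m<p_E$, that is, that a customer with budget $b^m$ buys from $S$. The model follows, with constraints for all $a=(E,S)\in\mathcal A$ and $m\in M$.

$$
\begin{aligned}
\text{(REC)}\quad\max\ \ &\sum_{a,m}w_a^mz_a^m &&&&\text{(3a)}\\
\text{s.t.}\ \ &v\in V,\quad v\text{ binary}, &&&&\text{(3b)}\\
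&F_i^m\le X^m_{E\cup S}\le1 &&\forall i\in S, &&\text{(3c)}\\
&u_a^m\ge0,\qquad u_a^m\ge x_a^m-x_a^{m-1}, &&&&\text{(3d)}\\
&u_a^m\le x_a^m,\qquad u_a^m\le X^m_{E\cup S}-X^{m-1}_{E\cup S},\qquad u_a^m\le v_S^m, &&&&\text{(3e)}\\
&0\le z_a^m\le b^qx_a^m+\sum_{r=q+1}^m(b^r-b^q)u_a^r &&1\le q\le m,\ w_a^m>0. &&\text{(3f)}
\end{aligned}
$$

Let $Q$ be the set of *solutions*. These are the points in which $(v,X,u)$ are the indicators of some price vector, and each $z_a^m$ lies between zero and the corresponding payment.

Every point of $Q$ is feasible. Constraints (3c) and (3e) follow directly from the definitions. Constraint (3d) holds because $x_a^m=1$ and $x_a^{m-1}=0$ force $p_S=m<p_E$. The right-hand side of (3f) is always nonnegative, and it equals $\max\{b^q,b^{p_S}\}$ when $x_a^m=1$.

The model has $O(d|\mathcal A|)$ variables besides $v$, and $O(d\sum_k|I^k|)$ constraints. In the worst case this is the same order as (3IM), but shared lists make it smaller. Suppose that all customers have the same list of $N$ classes, that every level is a budget, and that $M_i=M$. Then (REC) has at most $3Nd$ variables besides $v$, while (3IM) has at least $Nd(d+1)/2$.

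### 4.1 Comparison of models (REC) and (3IM)

The next lemma turns the fractional variables of a step into one joint distribution for $p_E$ and $p_{E\cup S}$. The point is that the same distribution pays for $z_a^m$ at every budget $m$.

**Lemma 4.1.** *Take a feasible point of the linear relaxation of* (REC) *and a step $a=(E,S)$. There are random levels $B\le A$ in $M\cup\{\infty\}$ such that, for all $m\in M$,*
$$\Pr(A\le m)=X_E^m,\qquad\Pr(B\le m)=X^m_{E\cup S},\qquad\Pr(B=m<A)=u_a^m,$$
*and, whenever $w_a^m>0$,*
$$z_a^m\le\sum_{r\le m}b^r\Pr(B=r,\ A>m). \tag{4}$$

*Proof.* Drop the index $a$. Put $U^m=\sum_{r\le m}u^r$ and $T^m=U^m-x^m$, so that $U^0=T^0=0$. Both sequences are nondecreasing by (3d), and $T^m\le U^{m-1}$ by (3e). The numbers
$$s^m=X^m_{E\cup S}-X^{m-1}_{E\cup S}-u^m\quad(m\in M),\qquad s^\infty=1-X^d_{E\cup S}$$
are nonnegative and add up to $1-U^d$.

Draw $\xi$ uniformly from $[0,1)$. If $\xi<U^d$, set
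$$B=\min\{m:\xi<U^m\},\qquad A=\min\{m:\xi<T^m\},$$
with $\min\emptyset=\infty$. In this case $B<A$, because $T^m\le U^{m-1}$. Split $[U^d,1)$ into intervals of lengths $s^m$, $m\in M\cup\{\infty\}$, and set $A=B=m$ on the interval with index $m$.

Then $\Pr(B=m<A)=u^m$. Moreover,
$$\Pr(B\le m)=U^m+\sum_{r\le m}s^r=X^m_{E\cup S},\qquad \Pr(A\le m)=T^m+\sum_{r\le m}s^r=X^m_E.$$

For $t\le m$, the event $\{t\le B\le m<A\}$ is the event $\max\{U^{t-1},T^m\}\le\xi<U^m$. By (1), the right-hand side of (4) therefore equals
$$\sum_{t=1}^m\Delta^t\min\{x^m,\ U^m-U^{t-1}\}.$$
Let $q$ be the largest $t\le m$ with $U^m-U^{t-1}\ge x^m$. It exists because $T^m\ge0$. The sum is then
$$b^qx^m+\sum_{t=q+1}^m\Delta^t\sum_{r=t}^mu^r=b^qx^m+\sum_{r=q+1}^m(b^r-b^q)u^r,$$
which is at least $z^m$ by (3f). □

**Theorem 4.2.** *For every instance,* (REC) *is a valid formulation of* RPPT*, and*
$$\mathrm{OPT}\le\mathrm{LP(REC)}\le\mathrm{LP(3IM)}\le\ell\cdot\mathrm{LP(REC)}.$$

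*Proof.* Take a feasible point of the relaxation and a customer $k$, and write $\sigma=\sigma(k)$. Let $a_n=(E,S)$ be the $n$-th step of $k$, and let $(A,B)$ be its pair from Lemma 4.1. Define
$$y_n^r=\Pr(B=r,\ A>\sigma),\qquad r\le\sigma.$$
Then $y_n^r\le u^r_{a_n}\le v_S^r$, which is (2a).

We have $\sum_ry_n^r=x^\sigma_{a_n}$ for every $n$. Hence the variables of the classes after $S$ add up to
$$X^\sigma_{I^k}-X^\sigma_{E\cup S}\le1-X^\sigma_{E\cup S}.$$
For $i\in S$ and $0\le m\le\sigma$, constraint (3c) gives
$$\sum_{r>m}y_n^r\le\Pr(m<B\le\sigma)\le X^\sigma_{E\cup S}-F_i^m.$$
Adding these two inequalities yields (2b). By (4), we conclude that $\sum_nz^\sigma_{a_n}\le P^k(v)$.

Summing over $k$ gives $\mathrm{LP(REC)}\le\mathrm{LP(3IM)}$. It also shows that, for binary $v$, the objective is at most the true revenue. Since every point of $Q$ is feasible, the formulation is valid.

For the last inequality, let $m_i\in M_i$ maximize $b^m\,|\{k:i\in I^k,\ \sigma(k)\ge m\}|$, and let $R$ be the sum of these maxima over $i$. By (2a), $\mathrm{LP(3IM)}\le R$. Set $v_i^{m_i}=1/\ell$ and all other $v$-variables to zero, and put
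$$X_E^m=\sum_{i\in E}F_i^m,\qquad u_a^m=v_S^m,\qquad z_a^m=\sum_{r\le m}b^rv_S^r.$$
Here $x_a^m=\sum_{r\le m}v_S^r$, and every prefix has at most $\ell$ products, so (3c)–(3e) hold. The right-hand side of (3f) is $\sum_{r\le m}\max\{b^q,b^r\}v_S^r\ge z_a^m$. This point is thus feasible for the relaxation, and its value is $R/\ell$. □

**Example 4.3.** Two customers, with budgets 1 and 2, are indifferent between the same two products. The optimal revenue is 2. If all four $v$-variables equal $1/2$, the relaxation of (3IM) collects $1$ from the first customer and $3/2$ from the second. In (REC) there is a single step. Its constraints give $z^1\le X^1$ and $z^2\le X^2+u^2\le2-X^1$, so the bound is 2.

### 4.2 Convex hull for forest instances

We speak of a *forest instance* if the following two conditions hold.

1. Any two classes are equal or disjoint.
2. The classes are the nodes of a rooted forest in which every list is a path starting at a root.

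The budgets and the number of customers are unrestricted. For example, the customers may share one ranking with ties and stop after different classes.

The following lemma recovers individual prices from their minimum.

**Lemma 4.4.** *Let $v\in V$ and $S\subseteq I$. On $[0,1)$ with the uniform distribution, let $B$ be a random variable with values in $\{0\}\cup M\cup\{\infty\}$, and let $\mathcal R\subseteq\{B\in M\}$ be an event. Suppose that*
$$\Pr(\mathcal R,\ B=m)\le v_S^m\quad\text{and}\quad\Pr(B\le m)\ge\Phi_S^m\qquad\forall m\in M.$$
*Then there are random levels $p_i\ge B$, $i\in S$, with $\Pr(p_i=m)=v_i^m$ for all $m\in M$, and with $p_S=B$ on $\mathcal R$.*

*Proof.* Partition $\mathcal R\cap\{B=m\}$ into sets $J_i^m$, $i\in S$, of measure at most $v_i^m$. Fix $i$. For $m=1,\dots,d$ in turn, choose a set $D_i^m$ of measure $v_i^m$, disjoint from $D_i^1,\dots,D_i^{m-1}$, such that
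$$J_i^m\subseteq D_i^m\subseteq\{B\le m\}.$$
This is possible for two reasons. The earlier sets lie in $\{B<m\}$, so they avoid $J_i^m$. They also leave free a part of $\{B\le m\}$ of measure at least $F_i^m-F_i^{m-1}=v_i^m$. Finally, put $p_i=m$ on $D_i^m$, and $p_i=\infty$ outside these sets. □

**Theorem 4.5.** *For a forest instance, the feasible region of the linear relaxation of* (REC) *is* $\operatorname{conv}(Q)$*. In particular,* $\mathrm{LP(REC)}=\mathrm{OPT}$.

*Proof.* The region is convex and contains $Q$. Conversely, take a feasible point. Each node $S$ of the forest determines one step $(E,S)$, where $E$ is the union of its proper ancestors.

We generate pairs $(A_S,B_S)$ from the roots downwards. Set $A_S=\infty$ if $S$ is a root, and $A_S=B_{S'}$ if $S'$ is the parent of $S$. Then draw $B_S$ from the conditional law of $B$ given $A=A_S$ in Lemma 4.1. By induction, $\Pr(A_S\le m)=X_E^m$ for all $m$, so $(A_S,B_S)$ has the law given by that lemma. These variables have a finite joint distribution, and we realize them on $[0,1)$.

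Apply Lemma 4.4 at each node, with $B=B_S$ and $\mathcal R=\{B_S<A_S\}$. Its hypotheses follow from (3e) and (3c). As the classes are disjoint, we obtain one random price vector $p$ with marginals $v$.

On $\mathcal R$ we have $p_S=B_S<A_S$, and outside $\mathcal R$ we have $p_S\ge B_S=A_S$. In both cases $\min\{A_S,p_S\}=B_S$. By induction, $p_E=A_S$ and $p_{E\cup S}=B_S$. Moreover, $S$ sets a record exactly on $\mathcal R$.

The indicators of $p$ therefore have expectation $(v,X,u)$. By (4), the expected payment associated with $(a,m)$ is at least $z_a^m$. Multiplying each payment by a suitable constant in $[0,1]$, we obtain a random point of $Q$ whose expectation is the given point. □

**Corollary 4.6.** *If the customers can be partitioned into $\varphi$ forest instances, then* $\mathrm{LP(REC)}\le\varphi\cdot\mathrm{OPT}$*. This holds in particular when there are at most $\varphi$ distinct lists.*

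*Proof.* A feasible point of the relaxation restricts to a feasible point for each part. By Theorem 4.5, each part contributes at most its own optimal revenue, which is at most OPT. □

No bound of this kind holds for (3IM), even for $\varphi=1$. The next result, proved in Appendix A, also shows that the factor $\ell$ in Theorem 4.2 is exact.

**Proposition 4.7.** *For every $\ell\ge2$ and $\varepsilon>0$, there is a forest instance with lists of at most $\ell$ products, and with the candidate sets of [4], such that*
$$\mathrm{LP(3IM)}\ge(\ell-\varepsilon)\,\mathrm{OPT}=(\ell-\varepsilon)\,\mathrm{LP(REC)}.$$
*One may require either that all customers have the same list, or that no list has ties.*

## 5 The projection and Benders cuts in closed form

We return to arbitrary instances. Fix a customer and drop the index $k$, so that the budget level is $\sigma$ and the classes are $S_1,\dots,S_N$. We write $i\prec j$ if $i$ is in an earlier class than $j$, and $i\preceq j$ if it is in the same class or an earlier one. Let $G_i^m=\sum_{r=m}^\sigma v_i^r$.

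### 5.1 The projection inequalities

The Reduced Model of [4] has a purchase variable $x_n$ and a revenue variable $z_n$ for each class. Write $x_{>n}=\sum_{n'>n}x_{n'}$. The points of its relaxation satisfy
$$v\in V,\qquad x\ge0,\qquad\sum_nx_n\le1,\qquad\Phi^\sigma_{S_n}+x_{>n}\le1\quad\forall n. \tag{5}$$
Proposition 5.3 of [4] bounds $z_n$ by one inequality for each feasible dual solution of the program
$$\max\Big\{\sum_{m=1}^\sigma b^my^m:\ 0\le y^m\le v^m_{S_n},\ \ \sum_my^m\le x_n,\ \ \sum_{r>m}y^r\le1-F_i^m-x_{>n}\ \ \forall m,\ i\in S_n\Big\}. \tag{6}$$
By duality, the whole family says that $z_n$ is at most the value of (6).

**Proposition 5.1.** *Under* (5)*, this infinite family is equivalent to*
$$z_n\le\sum_{m=1}^\sigma\Delta^m\min\Big\{x_n,\ \ \sum_{i\in S_n}G_i^m,\ \ 1-\Phi^{m-1}_{S_n}-x_{>n}\Big\}.$$

*Proof.* Let $W^m$ denote the minimum, for $1\le m\le\sigma+1$. By (5), $W^{\sigma+1}=0$. Every feasible $y$ in (6) has $\sum_{r\ge m}y^r\le W^m$, so by (1) the value of (6) is at most $\sum_m\Delta^mW^m$.

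From $m$ to $m+1$, each of the three terms decreases by an amount in $[0,v^m_{S_n}]$, and so does their minimum. Hence $y^m=W^m-W^{m+1}$ is feasible and attains the bound. □

A most violated inequality is obtained by selecting a minimizing term at each level.

### 5.2 The Benders cuts and their facets

Add a dummy product $0$, standing for no purchase, as a last class $S_{N+1}=\{0\}$. Set $F_0^m=1$ for all $m\ge0$. For each product $i$ of the extended list, define the affine functions
$$g_i^m(v)=1-F_i^{m-1}+\sum_{j\prec i}G_j^m,\qquad1\le m\le\sigma.$$
The Benders cuts of the customer, together with $v\in V$ and $z\ge0$, describe the polytope
$$H=\{(v,z):v\in V,\ 0\le z\le P(v)\}.$$

**Theorem 5.2.** *For every $v\in V$,*
$$P(v)=\sum_{m=1}^\sigma\Delta^m\min_ig_i^m(v). \tag{7}$$
*Moreover, $H$ is the convex hull of the pairs $(v,z)$ in which $v\in V$ is binary and $z$ lies between zero and the payment of the customer.*

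*Proof.* For $y$ satisfying (2), let $W^m=\sum_n\sum_{r\ge m}y_n^r$. By (2a), $W^m\le g_0^m$. Now let $i\in S_n$ with $n\le N$. The classes before $S_n$ contribute at most $\sum_{j\prec i}G_j^m$ to $W^m$ by (2a), and the other classes contribute at most $1-F_i^{m-1}$ by (2b). Thus $W^m\le\min_ig_i^m$, and (1) gives "$\le$" in (7).

For the converse, order the pairs $(n,r)$ lexicographically. The *tail* of $(n,r)$ consists of the variables that come after it, and (2b) bounds their sum by $1-\Phi^r_{S_n}$. Start from $y=0$. In stages $m=\sigma,\dots,1$, raise $y_1^m,\dots,y_N^m$ in turn as far as (2) allows. Later stages do not change $W^m$.

Consider the end of stage $m$. If no tail constraint is tight, all variables of level at least $m$ are at their upper bounds in (2a), so $W^m=g_0^m$. Otherwise, let $(n,r)$ be the first pair with a tight tail, and choose $i\in S_n$ with $F_i^r=\Phi^r_{S_n}$. A variable of level at least $m$ outside this tail belongs to no tight tail, so it is at its upper bound. Therefore
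$$W^m=1-F_i^r+\sum_{j\prec i}G_j^m+\sum_{t=m}^rv^t_{S_n}\ \ge\ g_i^m. \tag{8}$$
This proves (7).

We claim that the final $y$ satisfies
$$\sum_{(n',r')\le(n,r)}y_{n'}^{r'}\ge\Phi^r_{S_n}\qquad\forall n\le N,\ r\le\sigma. \tag{9}$$
If no tail is tight, all variables are at their upper bounds and (9) is clear. Otherwise, (8) gives $W^1\ge g_i^1\ge1$. The variables then add up to 1, and (9) is a restatement of (2b).

Draw an outcome $(n,r)$ with probability $y_n^r$, and the outcome "no purchase" with the remaining probability. For each $n\le N$, apply Lemma 4.4 to $S_n$, with $\sigma$ in place of $d$. Let $\mathcal R$ be the event that the outcome is in class $n$. Let $B=r$ on the outcome $(n,r)$, $B=0$ on outcomes in earlier classes, and $B=\infty$ otherwise. The hypotheses of the lemma are (2a) and (9).

Complete the resulting levels to a price vector with marginals $v$. To do so, split each event $\{p_i=\infty\}$ among the levels above $\sigma$ and $\infty$, and price the products outside the list according to $v$. On the outcome $(n,r)$, no earlier class is affordable and $p_{S_n}=r$. On the outcome "no purchase", nothing is affordable. The expected payment is thus $P(v)$.

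After scaling the payment down, we see that every point of $H$ is in the stated convex hull. The reverse inclusion holds because $P$ is concave and equals the payment at binary points. □

By Theorem 5.2, it suffices to consider the cuts
$$z\le\sum_{m=1}^\sigma\Delta^m g^m_{i_m}(v), \tag{10}$$
one for each sequence $(i_1,\dots,i_\sigma)$ of products of the extended list. We call a sequence *admissible* if:

1. $i_1\preceq i_2\preceq\dots\preceq i_\sigma$;
2. $i_1\in S_1\cup\{0\}$;
3. there is no $m$ with $S_N=\{i_m\}$.

**Theorem 5.3.** *Suppose that $M_i=M$ for all $i$. Inequality* (10) *defines a facet of $H$ if and only if its sequence is admissible. Two admissible sequences define the same facet if and only if they differ at most in the choice of $i_1$ within $S_1$.*

The proof is in Appendix A. Under the hypothesis of the theorem, a strict list of $N\ge2$ products has exactly $1+\binom{N+\sigma-2}{N-1}$ facets of the form (10). The constraints (11d) of the Benders Model in [4] correspond to the constant sequences $(i,\dots,i)$, so they are not facets when $i\notin S_1$.

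For smaller candidate sets, $H$ is a face of the polytope with $M_i=M$. The admissible cuts then still suffice, although some may be redundant.

### 5.3 Separation in linear time

Let $L$ be the number of variables $v_i^m$ with $i$ in the list, $m\in M_i$ and $m\le\sigma$. Evaluating every $g_i^m$ may take $\Theta(L^2)$ time when the candidate sets are sparse. The next result, proved in Appendix A, avoids this. We work on a word RAM and count arithmetic operations at unit cost.

**Theorem 5.4.** *Let $v\in V$, and let its $L$ relevant coordinates be listed by level. In $O(L)$ time, one can compute $P(v)$, an admissible sequence for which the right-hand side of* (10) *equals $P(v)$, and all coefficients of this cut.*

The order of the coordinates does not depend on $v$, so it is computed only once. The running time is optimal, since a cut can have $L$ nonzero coefficients. If $M_i=M$ for all $i$, the cut returned always defines a facet.

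## 6 Conclusions

The relaxation of the Three-Indexed Model convexifies each customer separately. Its cuts have a closed form and can be found without solving a flow problem. The Record Model links customers across budgets. It gives the convex hull on forest instances, and its improvement over (3IM) can approach a factor equal to the list length.

This improvement comes from shared prefixes. If no two customers share a nonempty prefix, (REC) decomposes by customer for fixed $v$, and Theorems 4.2 and 5.2 imply that the two bounds coincide. Our results are theoretical, and their effect on running times within branch-and-cut remains to be measured.

## A Complementary proofs

### Proof of Proposition 4.7

Both constructions below are forest instances, so $\mathrm{LP(REC)}=\mathrm{OPT}$ by Theorem 4.5.

*A single list.* Take integers $\beta\ge2$ and $d\ge\ell$. All customers are indifferent among the same $\ell$ products. For each $m\in M$, there are $\beta^{d-m}$ customers with budget $b^m=\beta^m$. The revenue depends only on the lowest price, so
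$$\mathrm{OPT}=\max_m\ \beta^m\sum_{r\ge m}\beta^{d-r}\le\beta^d\,\frac{\beta}{\beta-1}.$$

Set $v_i^m=1/d$ for all $i$ and $m$. For a customer with $\sigma\le d-\ell+1$, the vector whose only nonzero entry is $y_1^\sigma=\ell/d$ satisfies (2). Hence
$$\mathrm{LP(3IM)}\ge(d-\ell+1)\,\frac{\ell}{d}\,\beta^d.$$
The ratio of these two bounds tends to $\ell$ as $\beta$ and $d$ grow.

*No ties.* Take an integer $C\ge2$. The products are the nodes of a complete $C$-ary tree with depths $0,\dots,\ell-1$. Each node *owns* $C$ budgets. All budgets are distinct powers of $C^2$, and deeper nodes own larger budgets.

For each node $i$ of depth $h$ and each budget $b$ that it owns, create a group of $\Gamma C^{-h}/b$ customers with budget $b$. The constant $\Gamma$ is chosen to make all these numbers integral. The list of the group is the path from the root to $i$, without ties. The budgets in this group add up to $\Gamma C^{-h}$, and the budgets of all customers add up to $\Gamma\ell C$.

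Set $v_i^m=1/(C+1)$ if $i$ owns $b^m$, and $v_i^m=0$ otherwise. For each customer, put $y_N^\sigma=1/(C+1)$ on the last class, and set the other entries to zero. This satisfies (2), since $F_j^m\le C/(C+1)$ for all $j$ and $m$. Thus
$$\mathrm{LP(3IM)}\ge\Gamma\ell\,\frac{C}{C+1}.$$

Now take any price vector. Customers who do not spend their whole budget spend at most a fraction $C^{-2}$ of it. Together they pay at most $\Gamma\ell/C$.

The customers who spend their whole budget on a node $i$ of depth $h$ all belong to one group. Their budget is owned by $i$ or by a proper descendant of $i$.

- If a proper descendant owns it, they pay at most $\Gamma C^{-h-1}$. Over all nodes, this adds up to at most $\Gamma\ell/C$.
- If $i$ owns it, they pay at most $\Gamma C^{-h}$. If such customers exist, no proper ancestor of $i$ is priced at one of its own budgets, since it would be affordable and preferred. The nodes of this kind therefore form an antichain. The sum of $C^{-h}$ over an antichain is at most 1, so these customers pay at most $\Gamma$ in total.

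Hence $\mathrm{OPT}\le\Gamma(1+2\ell/C)$, and the ratio tends to $\ell$ as $C$ grows. □

### Proof of Theorem 5.3

The polytope $H$ is full-dimensional. By (7), inequality (10) defines a facet exactly when there is a nonempty open subset of $V$ on which $i_m$ minimizes $g_i^m$ for every $m$.

*Necessity.* Choose $v$ in such an open set, so that its coordinates are positive and $F_i^\sigma<1$ for all $i\ne0$. Choose it so that distinct affine functions among the $g_i^m$ take distinct values. For $i\prec j$,
$$g_j^m-g_i^m=F_i^\sigma-F_j^{m-1}+\sum_{\substack{h\ne i:\\ i\preceq h\prec j}}G_h^m. \tag{11}$$
This function is not identically zero, and its value is nonincreasing in $m$. If $i_{m+1}=i\prec j=i_m$, it would be negative at level $m$ and nonnegative at level $m+1$, which is impossible. This proves condition 1.

We have $g_i^1=1$ for $i\in S_1$, and $g_i^1>1$ for $i\notin S_1\cup\{0\}$. This proves condition 2. If $S_N=\{i\}$, then (11) gives $g_0^m-g_i^m=F_i^\sigma-1<0$. This proves condition 3.

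*Sufficiency.* For the sequence $(0,\dots,0)$, use the points of $V$ near $v=0$, where $g_0^m=0$ and $g_i^m=1$ for $i\ne0$.

For any other admissible sequence, let $q$ be the last index with $i_q\ne0$. By condition 3, there is a product $j\notin\{0,i_q\}$ with $i_q\preceq j$. Put $\theta_m=2^{m-\sigma-3}$ and define
$$v_{i_m}^{m-1}=\theta_m\quad(2\le m\le q),\qquad v_{i_q}^q=v_j^q=\tfrac23,$$
with all other coordinates zero. Then $F_i^\sigma<2/3+1/4<1$ for all $i\ne0$. We distinguish three cases.

- If $m>q$, then $g_0^m=0<g_i^m$ for all $i\ne0$.
- If $2\le m\le q$, all nonzero coordinates of level at least $m$ belong to products $h$ with $i_m\preceq h$. Hence $g^m_{i_m}=1-F_{i_m}^{m-1}\le1-\theta_m$. Any other product $i\ne0$ has $F_i^{m-1}\le\theta_2+\dots+\theta_{m-1}<\theta_m$, so $g_i^m>1-\theta_m$. Also, $g_0^m\ge4/3$.
- If $m=1$, then $g_0^1\ge4/3$, while $g^1_{i_1}=1\le g_i^1$ holds throughout $V$ for all $i\ne0$.

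The strict inequalities persist near $v$. Every neighbourhood of $v$ contains a nonempty open subset of $V$, so (10) defines a facet.

Finally, any sequence that defines the same facet must attain all the minima at the point just constructed. This determines $i_m$ for $m\ge2$, and it determines whether $i_1=0$. Conversely, the choice of $i_1$ within $S_1$ does not affect (10). □

### Proof of Theorem 5.4

Suppose that a level $m$ carries none of the $L$ variables. If $m<\sigma$, then $g_i^m=g_i^{m+1}$ for all $i$, and we merge level $m$ into level $m+1$. If $m=\sigma$, then $g_0^m$ is identically zero, so we take $i_m=0$ and drop the level. We may therefore work only with the levels in the input, and assume $\sigma\le L$. The list also has at most $L$ products.

*The sweep.* For $m=1,\dots,\sigma$, we maintain the sums $F_i^{m-1}$ and a product with the largest sum in each class. We also maintain, implicitly, the values
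$$h_n=\min_{i\in S_n}g_i^m=1-\Phi^{m-1}_{S_n}+\sum_{n'<n}\sum_{j\in S_{n'}}G_j^m,\qquad1\le n\le N+1.$$
Their initial values take $O(L)$ time to compute.

To pass from level $m$ to level $m+1$, we process the variables $v_i^m$ one at a time. If $i\in S_n$, adding $v_i^m$ to the sum of $i$ raises the maximum of its class by some $\kappa\in[0,v_i^m]$. We must then subtract $\kappa$ from every $h_{n'}$ with $n'\ge n$, and a further $v_i^m-\kappa$ from every $h_{n'}$ with $n'>n$. In total there are at most $2L$ operations, each of which subtracts a nonnegative number from a suffix of $h$.

*Maintaining a minimizer.* Call an index $n$ *alive* if $h_n<h_{n'}$ for all $n'>n$. Index $N+1$ is always alive, and a suffix subtraction never makes a dead index alive. The values of $h$ increase along the alive indices, and the first alive index is the last minimizer of $h$.

We keep the alive indices in a doubly linked list, together with the differences between consecutive values. One backward scan initializes this list.

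To subtract a number from the suffix starting at $t$, find the first alive index $a\ge t$. It minimizes $h$ over that suffix. The only stored difference that changes is the one between $a$ and its predecessor, if there is one. While this difference is nonpositive, delete the predecessor and merge the two adjacent differences. This removes exactly the indices that die.

Each index is deleted at most once. Finding the first alive index at or after $t$ is a set-union problem in which a deleted index is merged with its successor. Gabow and Tarjan [6] show that, when the unions follow a tree known in advance, $s$ operations on $n$ elements take $O(s+n)$ time. Here the tree is a path, so the whole sweep takes $O(L)$ time.

*The sequence.* At level $m$, let $i_m$ be the stored product of the first alive class. It minimizes $g_i^m$. The first alive index never decreases, so condition 1 holds. If $S_N$ is a singleton, (11) gives $h_{N+1}\le h_N$, so $N$ is not alive and condition 3 holds. If $i_1\ne0$, we replace it by a product of $S_1$. This preserves minimality and conditions 1 and 3, and it ensures condition 2.

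*The coefficients.* Let $q$ be the number of levels with $i_m\ne0$, and let $\tau_j$ be the number of levels with $i_m\preceq j$. Since the sequence is monotone, the constant term of (10) is $b^q$, and the coefficient of $v_j^r$ is
$$\max\{b^r-b^{\tau_j},\,0\}-\sum_{m>r:\ i_m=j}\Delta^m.$$
One forward scan gives all the numbers $\tau_j$. One backward sweep over the levels, with an accumulator for each product, gives the last sum for all $L$ variables. Evaluating the cut at $v$ then yields $P(v)$. Each of these steps takes $O(L)$ time. □
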